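# What Message Lengths Reveal in Federated Learning with Descending Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive quantization reduces the uplink traffic of federated learning (FL). In FedDQ, each client sets its bit-length from the range of its own model update, so the size of a message depends on private data even when its content is encrypted. We ask whether these sizes alone let a server recover the minimizer of a client's loss. For smooth, strongly convex losses with condition number $\kappa$ in dimension $d$, the answer depends on the number $\tau$ of local steps. If $\tau\ge11\kappa$, we give an attack that halves the error every $O(d^{1+\kappa/\tau}\log^2d)$ rounds. If $\tau$ is a small fraction of $\kappa$, some losses force every attack to use $(d/k)^{\Omega(k)}$ rounds, where $k$ is proportional to $\min\{\kappa/\tau,d\}$. The critical number of local steps is therefore of order $\kappa$. Least-squares clients can be attacked in polynomially many rounds for every $\tau$.

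## I. Introduction

In federated learning (FL) [1], clients keep their data and upload model updates, which are often quantized to save bandwidth [2]. Adaptive schemes vary the precision during training. AdaQuantFL [3] raises it as the loss falls. FedDQ, proposed by Qu, Song and Tsui [4], lets each client choose a bit-length from the range of its own update. Encryption does not hide this choice, because it determines the size of the message.

Leakage through compressed lengths is a classical concern [5]. In FL, sparsification can leak through the memory accesses of a trusted aggregator [6], and a server can evade secure aggregation by choosing what it broadcasts [7]. The closest attacks are those of [8], [9], which reconstruct a client's locally optimal model. For least squares they need about $d$ messages, but they read those messages in full.

Optimization theory does not settle what the lengths reveal either. A smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient [10], and this dependence is stable [11]. Those results use real values over an entire region and do not bound the number of queries. Methods based on membership tests [12] need convex sets, whereas the level sets of the bit-length are generally nonconvex. Binary first-order oracles [13] let the solver ask for a chosen bit of the gradient. A bit-length does not even identify a coordinate or a sign.

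In this paper, we determine, up to a constant factor, how many local steps make a client's minimizer recoverable from bit-lengths alone. To our knowledge, the question has not been studied before. Our contributions are the following:

1) We prove a lower bound on the number of rounds whose exponent grows linearly with $\kappa/\tau$.

2) We design an attack for $\tau\ge11\kappa$. This threshold does not depend on the dimension, and the attack is optimal among deterministic ones up to logarithms once $\tau\ge\kappa\ln d$ as well.

3) We show that least-squares clients have no such threshold.

## II. Preliminaries

### A. Federated Learning

We follow one client with loss $f:\mathbb R^d\to\mathbb R$, $d\ge2$, and minimizer $X^*$. On receiving a model $X$, the client takes $\tau$ gradient steps of size $\eta$ and reaches $S(X)$. Its update is $\Delta(X)=S(X)-X$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Positive parts $(\cdot)_+$, inequalities and addition of scalars act coordinatewise.

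### B. Descending Quantization and Message Lengths

Let $\operatorname{range}(y)=\max_jy_j-\min_jy_j$. Given a resolution $\alpha>0$, FedDQ spends
$$
\operatorname{bit}(X)=\max\Big\{1,\Big\lceil\log_2\frac{\operatorname{range}(\Delta(X))}{\alpha}\Big\rceil\Big\}\tag{1}
$$
bits on each coordinate. The minimum of one bit is our convention for small ranges. For every integer $b\ge1$, the message length shows whether $\operatorname{range}(\Delta(X))\le2^b\alpha$.

In each of $K$ rounds, the server broadcasts a model of its choice and observes only (1). It sees neither the quantized values nor the endpoints of the quantizer. It then outputs an estimate $\hat X$ of $X^*$.

## III. Intuitive and Theoretical Analysis

We first explain informally why local steps matter, and then state the results.

### A. Intuitive Analysis

1) After many local steps, $\Delta(X)$ is close to $X^*-X$. Moving one coordinate until the bit-length jumps then measures that coordinate, with an error proportional to the length of the move. Summing these errors over $d$ coordinates gives a guarantee only when $\tau$ is of order $\kappa\log d$. Our attack removes the logarithm by first finding a model from which most of the moves are short.

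2) With few local steps, a Huber-type loss can keep the range nearly constant until many coordinates of $X^*$ are guessed at once. However, the server can push a spare coordinate to the next threshold and use it to measure the others. The loss must therefore stop depending on $X^*$ before that threshold is reached. We achieve this for a number of hidden coordinates proportional to $\kappa/\tau$.

### B. Theoretical Analysis

**Assumption 1.** *The loss $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. The client uses full local gradients and $\eta=1/L$.*

**Assumption 2.** *The server knows $d,\kappa,\tau,\alpha$, a radius $R\ge2\alpha$ with $\|X^*\|\le R$, and the sum of the coordinates of $X^*$. After a translation, this sum is zero.*

The sum must be supplied because the losses $\frac L2\|X-X^*-c\mathbf 1\|^2$ give identical bit-lengths for all $c$.

**Theorem 1.** *Let $k,b\ge1$ be integers with $\kappa\ge25000k\tau$ and $d\ge32k$. Put $R=\frac{100}3(1-\frac1\kappa)\sqrt{2k}\,2^b\alpha$. There is a random loss satisfying Assumptions 1 and 2 such that every server using $K$ rounds, randomized or not, has*
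$$
\Pr\big(\|\hat X-X^*\|\le R/5\big)\le(K+1)\Big\lfloor\frac d{2k}\Big\rfloor^{-k}.\tag{2}
$$

The proof is in the Appendix. When $\kappa\ge800d\tau$, taking $k=\lfloor d/32\rfloor$ shows that $2^{\Omega(d)}$ rounds are needed.

**Theorem 2.** *Under Assumptions 1 and 2, let $\tau\ge11\kappa$. A deterministic server obtains $\|\hat X-X^*\|\le\alpha$ in*
$$
O\big(d^{1+\kappa/\tau}\log^2d\,\log(R/\alpha)\big)\tag{3}
$$
*rounds. If each update is perturbed arbitrarily by at most a known amount $\nu$ per coordinate, the same bound holds with error $\max\{\alpha,600d\nu\}$.*

The implied constant is absolute. Section IV gives the attack and its proof.

Together, the two theorems locate the threshold. Fix $p\ge1.1$, allow $d^p\log_2(R/\alpha)$ rounds, and let $d$ be large. Error $\alpha$ is always attainable if $\tau\ge11\kappa$. It is not if $\tau\le\kappa/(25000(p+1))$, by Theorem 1 with $k=\lfloor p\rfloor+1$ and $b=1$.

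Quadratic losses behave differently.

**Theorem 3.** *Under Assumptions 1 and 2, let $f$ be quadratic. For every $\tau\ge1$, error $\alpha$ is attainable in a number of rounds polynomial in $d$ and $\log(\kappa R/\alpha)$.*

*Proof:* We use the following result [12, Sec. 4.3]. Suppose a convex body is given by membership tests, together with a ball of radius $r_1$ inside it and a ball of radius $r_2$ containing it. Then the maximum of a unit linear functional over the body can be found to accuracy $\varepsilon$ with a number of tests polynomial in the dimension, $\log(r_2/r_1)$ and $\log(r_2/\varepsilon)$.

Here $\Delta(X)=-B(X-X^*)$, where $B=I-(I-\nabla^2f/L)^\tau$ has spectrum in $[1/\kappa,1]$. Choose $\Lambda=2^b\alpha\in[4R,8R)$ and let
$$
\mathcal C=\{X\in\mathbf 1^\perp:\operatorname{range}(B(X-X^*))\le\Lambda\}.
$$
One round tests membership in $\mathcal C$. This set is convex, is symmetric about $X^*$, and contains the ball of radius $R$ about $0$ in $\mathbf 1^\perp$. For $y\perp\mathbf 1$,
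$$
\|y\|^2/\kappa\le\langle y,\Pi By\rangle\le\sqrt d\,\|y\|\operatorname{range}(By),
$$
so $\mathcal C$ lies within distance $\kappa\sqrt d\Lambda$ of $X^*$. By symmetry, $X^*_j=\frac12(\max_{\mathcal C}X_j+\min_{\mathcal C}X_j)$. It suffices to compute these $2d$ extrema to accuracy $\alpha/\sqrt d$. ∎

## IV. Design and Convergence Proof

### A. Design of the Attack

The map $X\mapsto X-\nabla f(X)/L$ is the gradient of a convex $(1-1/\kappa)$-smooth function. Hence $S$ is $\theta$-Lipschitz with
$$
\theta=e^{-\tau/\kappa}\le e^{-11}<1/59000.
$$
Put $u(X)=-\Delta(X)=X-S(X)$. Since $S(X^*)=X^*$,
$$
\|u(X)-(X-X^*)\|\le\theta\|X-X^*\|.\tag{4}
$$

The attack runs in stages, starting from $x=0$ and $r=R$. A stage receives $x\perp\mathbf 1$ with $\|x-X^*\|\le r$ and returns an estimate with error at most $r/2$. Stages continue while $r>\max\{\alpha,600d\nu\}$. Within a stage, set
$$
\Lambda=2^b\alpha\in[700r,1400r),\qquad\omega=\frac r{100d},\qquad q=40\theta,
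$$
where $b$ is an integer.

Write $X=(a,z)$ with $z\in\mathbb R^{d-1}$, and likewise $X^*=(a^*,z^*)$ and $x=(a^0,z^0)$. We call the first coordinate the *anchor*. The function
$$
\phi(a,z)=u_1(a,z)-\min_{j\ge2}u_j(a,z)
$$
increases in $a$ at rate at least $1-2\theta$. There is thus a unique $a(z)$ with $\phi(a(z),z)=\Lambda$. Define
$$
U(z)=\big(u_j(a(z),z)\big)_{j\ge2},\qquad m(z)=\min_jU_j(z),\qquad h(z)=U(z)-m(z).
$$
The *height* $h_j$ is the distance of coordinate $j$ from the bottom of the range. A stage uses three routines.

**Anchor$(z)$.** Bisect the interval $a^0+[3\Lambda/4,5\Lambda/4]$ until its length is at most $\omega$, keeping the upper half whenever $\operatorname{bit}(a,z)\le b$ at the midpoint $a$. Return the final midpoint $\tilde a(z)$. Such bisection to a decision boundary is standard in model extraction [14].

**Heights$(z)$.** For each $j$, start from $s=20r$ and repeat
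$$
s\leftarrow(1+4\theta)s-\big(\tilde a(z)-\tilde a(z-se_j)\big)+2\omega\tag{5}
$$
a total of $\lceil\log_2(2000d)\rceil$ times. Return the final value as $\tilde h_j(z)$.

**Fill$(z,E,\varepsilon)$.** This routine raises the lowest coordinates of $U$.

1. If $E\le\varepsilon$, return $z$.
2. Let $z'=\mathrm{Fill}(z,E,\varepsilon/q)$ and $V=\tilde h(z')-(z'-z)$.
3. Choose $\tilde c\in\mathbb R$ so that $w=(\tilde c-V)_+$ has norm $2E$.
4. Return $\mathrm{Fill}(z+w,qE,\varepsilon/2)$.

The point $z'$ serves only as a place to measure. The correction is applied at $z$, which keeps the displacement from growing with the depth of the recursion.

The stage computes $z=\mathrm{Fill}(z^0,2r,r/\sqrt d)$ and returns
$$
x^+=\Pi\big[(\tilde a(z),z)-(\Lambda,\tilde h(z))\big].\tag{6}
$$

### B. Convergence Proof

**Lemma 1.** *The maps $U(z)-z$ and $a(z)-m(z)$ are $2\theta$-Lipschitz. If $\|z-z^*\|\le\Lambda/10$, then Anchor uses $O(\log d)$ rounds, $|\tilde a(z)-a(z)|\le\omega$, and*
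$$
\big\|u(a(z),z)-\big((a(z),z)-X^*\big)\big\|\le r/20.\tag{7}
$$

*Proof:* Subtract the equations $\phi=\Lambda$ at two points $(a(z),z)$ that differ by $(\delta a,\delta z)$. This gives
$$
|\delta a|\le\|\delta z\|+2\theta(|\delta a|+\|\delta z\|).
$$
Thus $|\delta a|\le1.1\|\delta z\|$, and $z\mapsto S(a(z),z)$ is $2\theta$-Lipschitz. The first coordinate of this map is $a(z)-m(z)-\Lambda$, and the others form $z-U(z)$. This proves the first claim.

Now let $\|z-z^*\|\le\Lambda/10$ and $a-a^*\in[\Lambda/2,3\Lambda/2]$. The right side of (4) is at most $2\theta\Lambda\le r/20$. Hence $u_1\ge\Lambda/3$ and $|u_j|\le\Lambda/9$ for $j\ge2$. It follows that $\operatorname{range}(u)=\phi$ and $|\phi-(a-a^*)|\le\Lambda/8$. In particular, $a(z)-a^*\in[7\Lambda/8,9\Lambda/8]$, which gives (7).

Since $|a^0-a^*|\le r$, the bisection interval contains $a(z)$ and lies in the region just considered. A perturbation changes the range by at most $2\nu$, so a comparison can be wrong only within $3\nu$ of $a(z)$. The final error is at most $\omega/2+3\nu\le\omega$. The round count follows from $\Lambda/\omega=O(d)$. ∎

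**Lemma 2.** *If $\|z-z^*\|\le7r$, then Heights uses $O(d\log^2d)$ rounds and*
$$
h(z)\le\tilde h(z)\le(1+9\theta)h(z)+6\omega.\tag{8}
$$

*Proof:* By (7), $\|U(z)\|\le8r$, so $h_j\le16r$. Suppose $h_j\le s\le20r$. Then Lemma 1 applies at $z-se_j$. The smallest coordinate of $U(z)-se_j$ is $m(z)-(s-h_j)$, so the two Lipschitz bounds give
$$
|a(z)-a(z-se_j)-(s-h_j)|\le4\theta s.
$$
Therefore (5) replaces $s$ by a value in $[h_j,\ h_j+8\theta s+4\omega]$, which is again in $[h_j,20r]$. After $i$ repetitions,
$$
s\le\frac{h_j+4\omega}{1-8\theta}+20r(8\theta)^i.
$$
For the stated number of repetitions the last term is at most $\omega$, and (8) follows. ∎

The error in (8) is proportional to the height, so the coordinates near the bottom are measured very accurately. The next lemma exploits this.

**Lemma 3.** *The output of $\mathrm{Fill}(z,E,\varepsilon)$, and every point that it passes to Heights, lie within $3E$ of $z$. Suppose that (8) holds at those points, and that every call reaching step 2 has tolerance at least $24\omega$. Then, for every $c\in\mathbb R$ with $\|(c-U(z))_+\|\le E$, the output $z^+$ satisfies*
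$$
m(z^+)\ge c-\varepsilon.
$$

*Proof:* Each recursive call multiplies $E/\varepsilon$ by at most $2q<1$, so we may induct on the depth. The distance bound follows from $2E+3qE\le3E$. If $E\le\varepsilon$, the bound on $m$ is immediate.

Otherwise, put $m'=m(z')$ and $p=z'-z$. By induction and Lemma 1,
$$
m'\ge c-\varepsilon/q,\qquad\|p\|\le3E,\qquad U(z')=U(z)+p+\zeta,\qquad\|\zeta\|\le6\theta E.
$$
With $h$ and $\tilde h$ evaluated at $z'$, the definition of $V$ gives
$$
V+m'=U(z)+\zeta+(\tilde h-h).\tag{9}
$$
Since $\tilde h\ge h$, we have $\|(c-m'-V)_+\|\le E+\|\zeta\|<2E$. Hence $\tilde c\ge c-m'$, and $V+w+m'\ge c$.

If $U_j(z)\ge c$, then $U_j(z)+w_j\ge c$. If $U_j(z)<c$, then
$$
h_j=U_j(z)+p_j+\zeta_j-m'\le\varepsilon/q+|p_j|+|\zeta_j|.
$$
Combine this with (8) and (9), and note that $9\theta\varepsilon/q+6\omega\le\varepsilon/2$. In both cases we obtain
$$
U_j(z)+w_j\ge c-\varepsilon/2-|\zeta_j|-9\theta(|p_j|+|\zeta_j|).
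$$
Lemma 1 also gives $\|U(z+w)-U(z)-w\|\le4\theta E$. Consequently,
$$
\|(c-\varepsilon/2-U(z+w))_+\|\le(6\theta+27\theta+54\theta^2+4\theta)E\le qE.
$$
The induction hypothesis for step 4, at level $c-\varepsilon/2$, completes the proof. ∎

*Proof of Theorem 2:* In a stage, the ratio $E/\varepsilon$ starts at $2\sqrt d$, and $2q=80\theta\le e^{-0.6\tau/\kappa}$. The recursion depth $D$ therefore satisfies
$$
2^D\le2(2\sqrt d)^{1.16\kappa/\tau}\le3d^{\kappa/\tau}.
$$
Every tolerance is at least $2^{-D}r/\sqrt d\ge r/(3d)\ge24\omega$. Every point passed to Heights is within $6r$ of $z^0$, and hence within $7r$ of $z^*$. Lemmas 2 and 3 thus apply.

By (7), $\|U(z^0)\|\le2r$. Lemma 3 with $c=0$ shows that the output $z$ has $m(z)\ge-r/\sqrt d$. Therefore $\|h(z)\|\le\|U(z)\|+r\le9r$. The vector $(\Lambda,h(z))$ differs from $u(a(z),z)$ by a multiple of $\mathbf 1$. Using (6)–(8) and $\Pi X^*=X^*$, we get
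$$
\|x^+-X^*\|\le r/20+\omega+81\theta r+6\omega\sqrt d\le r/2.
$$
A stage calls Heights at most $2^D$ times, and there are at most $\lceil\log_2(R/\alpha)\rceil$ stages. This gives (3). ∎

## V. Comparisons and Discussions

### A. Number of Rounds

Table I summarizes the results.

**Table I. Rounds needed to recover the minimizer from bit-lengths**

| Loss | Local steps | Rounds |
|---|---|---|
| Quadratic | Any | Polynomial in $d$ and $\log(\kappa R/\alpha)$ |
| Smooth, strongly convex | $\tau\ge11\kappa$ | $O(d^{1+\kappa/\tau}\log^2d\,\log(R/\alpha))$ |
| Smooth, strongly convex | $\tau\le\kappa/(25000k)$, $k\le d/32$ | $\Omega(\lfloor d/2k\rfloor^k)$ in the worst case |

When also $\tau\ge\kappa\ln d$, the bound (3) is nearly optimal. To see this, take $f=\frac L2\|X-X^*\|^2$. The range at a query $X$ is within $2R$ of $\operatorname{range}(X)$, so the query has at most $\log_2(R/\alpha)+4$ possible answers. Covering the admissible minimizers by balls of radius $\alpha$ takes at least $(R/\alpha)^{d-1}$ balls. Every deterministic server thus needs
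$$
K\ge\frac{(d-1)\log(R/\alpha)}{\log(\log_2(R/\alpha)+4)}.
$$

### B. Scope and Limitations

The attack uses only that $S$ is a $\theta$-contraction. It therefore applies to any local solver with that property, with $X^*$ as its fixed point. It requires a server that chooses the broadcast models, and it tolerates minibatch noise only through the parameter $\nu$. We report no experiments and make no claim about passive eavesdroppers or deep networks.

Theorem 1 is a worst-case statement and gives no privacy guarantee, as Theorem 3 shows. Padding to a public, data-independent descending schedule closes the channel.

The constants $11$ and $25000$ are not optimized. We do not know whether polynomially many rounds suffice for every fixed ratio $\kappa/\tau$.

## VI. Conclusion

We studied the information carried by the bit-lengths of FedDQ. For least squares, they reveal the client's minimizer in polynomially many rounds. For general smooth, strongly convex losses, the critical number of local steps is of the order of the condition number. Local training and range-dependent bit-lengths both save communication, but together they can expose a client's model to a server that never reads a message.

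## Appendix

We prove Theorem 1. Showing that answers agree with a fixed reference unless a query comes near a hidden vector is a standard method; see, for example, [15]. Smoothing a hard instance by infimal convolution follows [16]. The task here is to keep the bit-length independent of the hidden vector along a whole local trajectory.

We first define the loss. Normalize $L=1$, so that $\mu=1/\kappa$. Take $2k$ disjoint blocks of coordinates, each of size $N=\lfloor d/(2k)\rfloor\ge16$, and choose one coordinate in each block independently and uniformly. Let $v$ equal $100\tau$ at the first $k$ chosen coordinates, $-100\tau$ at the other $k$, and zero elsewhere. Then $v\perp\mathbf 1$ and $\|v\|_1=200k\tau$. For $z\in\mathbb R^d$, put
$$
\psi(z)=\sum_j(|z(j)|-200\tau)_+,\qquad H_0(z)=\|z\|_1+\tfrac14\psi(z)-500k\tau,
$$
$$
H_v(z)=\max\{\|z-v\|_1,\ H_0(z)\},
$$
and define
$$
f_v(X)=\frac\mu2\|X\|^2+(1-\mu)\min_{z\perp\mathbf 1}\Big\{H_v(z)+\frac12\|\Pi X-z\|^2\Big\}.\tag{10}
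$$
Let $f_0$ be the same expression with $H_0$ in place of $H_v$. The minimum in (10) is a Moreau envelope, so it is convex and 1-smooth. Thus Assumption 1 holds. By the triangle inequality,
$$
\tfrac14\psi(z)-700k\tau\le H_0(z)-\|z-v\|_1\le\tfrac14\psi(z)-300k\tau.\tag{11}
$$

Let $y_t$ be the projection under $\Pi$ of the $t$-th local iterate, so that $y_0=\Pi X$. Let $z_t$ attain the minimum in (10) at that iterate. The optimality condition and the gradient step give
$$
y_t-z_t=\Pi\xi_t\ \text{ for some }\xi_t\in\partial H_v(z_t),\qquad y_{t+1}=(1-\mu)z_t.\tag{12}
$$
Hence
$$
\operatorname{range}(\Delta(X))=\operatorname{range}\Big(\sum_{t<\tau}(\xi_t+\mu z_t)\Big).\tag{13}
$$

A subgradient $\xi\in\partial H_v(z)$ is a convex combination of subgradients of the active branches. This gives four facts, each of which also holds with signs reversed:

- (a) $|\xi(j)|\le5/4$, so $\|\Pi\xi\|_\infty\le5/2$. This also holds for $H_0$.
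- (b) If $z(j)>-200\tau$, then $\xi(j)\ge-1$.
- (c) If $z(j)<\min\{0,v(j)\}$, then $\xi(j)\le-1$.
- (d) If $H_0$ is inactive at $z$ and $z(j)<v(j)$, then $\xi(j)=-1$.

The branch $H_0$ is inactive at $v$, and $\|\mu v\|_\infty\le1$, so $-\mu v\in\partial H_v(v)$. At $X=(1-\mu)v$ the minimum in (10) is therefore attained at $z=v$, and the gradient vanishes. Thus $X^*=(1-\mu)v$.

Call a query $X$ *far* if its trajectory under $f_0$ has $\psi(z_t)>2800k\tau$ for all $t<\tau$, and *near* otherwise. This classification does not depend on $v$. Say that $X$ *hits* $v$ if $|(\Pi X-v)(j)|\ge50\tau$ for fewer than $k/2$ coordinates $j$.

**Lemma 4.** *A far query has the same update under $f_v$ and $f_0$. For a near query, the trajectory under $f_v$ satisfies $\mu\|z_t\|_\infty\le1/8$ for all $t<\tau$, and any two of $y_0,z_0,\dots,z_{\tau-1}$ are within $3\tau$ in the maximum norm.*

*Proof:* By (11), $H_v=H_0$ on the open set where $\psi>2800k\tau$. A minimizer in (10) for $H_0$ that lies in this set is, by convexity, also the minimizer for $H_v$. This proves the first claim.

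For a near query, let $t_0$ be the first time at which the trajectory under $f_0$ has $\psi(z_{t_0})\le2800k\tau$. The two trajectories agree up to $y_{t_0}$, and (a) gives $\|y_{t_0}\|_\infty\le3000k\tau+5/2$. Applying (12) and (a) forward and backward from $t_0$ yields, under $f_v$,
$$
\|z_t\|_\infty\le(1-\mu)^{-\tau}(3000k\tau+5\tau)\le3100k\tau\le\kappa/8.
$$
Finally, $\|y_0-z_0\|_\infty\le5/2$ and $\|z_{t+1}-z_t\|_\infty\le5/2+1/8<3$. ∎

**Lemma 5.** *If $X$ is near and does not hit $v$, then $\operatorname{range}(\Delta(X))\in(3\tau/2,3\tau]$.*

*Proof:* By (13), (a) and Lemma 4, the range is at most $5\tau/2+\tau/4<3\tau$.

Call a coordinate $j$ *low* if $\xi_t(j)\le-1$ for all $t<\tau$, and *high* if $\xi_t(j)\ge1$ for all $t<\tau$. If both kinds exist, the range is at least $2\tau-\tau/4>3\tau/2$. By symmetry, it remains to show that $X$ hits $v$ when there is no low coordinate. Write $z=z_{\tau-1}$.

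First, $z_t(j)>-200\tau$ for all $t$ and $j$. Otherwise, by Lemma 4, some coordinate would be at most $-197\tau$ throughout, and it would be low by (c). By (b), the mean of the coordinates of each $\xi_t$ is therefore at least $-1$.

Second, $z(j)\ge0$ whenever $v(j)=0$. Indeed, suppose $v(j)=0$ and $z_t(j)<0$. By (b) and (c), $\xi_t(j)=-1$, so $(\Pi\xi_t)(j)\le0$. Then (12) gives $y_t(j)<0$, and hence $z_{t-1}(j)<0$ if $t\ge1$. By backward induction, $z(j)<0$ would make $j$ low.

Third, $H_0$ is inactive along the whole trajectory. The vector $z$ sums to zero and has at most $2k$ negative coordinates, each above $-200\tau$. Thus $\|z\|_1\le800k\tau$. By Lemma 4, $\psi(z_t)\le\|z\|_1$ for all $t$, so the right side of (11) is negative at every $z_t$.

It now follows from (d) and Lemma 4 that $z(j)\ge v(j)-3\tau$ on the support of $v$, since otherwise $j$ would be low. Off the support, $z-v$ is nonnegative. As $z-v$ sums to zero,
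$$
\|z-v\|_1\le12k\tau.
$$
Fewer than $k/2$ coordinates of $z-v$ therefore exceed $25\tau$ in absolute value. At every other coordinate, $|y_0(j)-v(j)|\le28\tau$. Hence $X$ hits $v$. ∎

**Lemma 6.** *A fixed $X$ hits $v$ with probability at most $N^{-k}$. If $X$ does not hit $v$, then $\|X-X^*\|>\|X^*\|/5$.*

*Proof:* In each block, at most one of the $N$ choices makes $|\Pi X-v|<50\tau$ hold throughout the block. A hit requires this in more than $3k/2$ of the $2k$ independent blocks. Its probability is at most $4^kN^{-3k/2}\le N^{-k}$.

Without a hit, $\|\Pi X-v\|^2\ge\frac k2(50\tau)^2=\|v\|^2/16$. Hence $\|X-X^*\|\ge(1/4-\mu)\|v\|>\|X^*\|/5$. ∎

We now combine Lemmas 4–6. Replace each loss $f$ by $\sigma^2f(X/\sigma)$, where $\sigma=2^b\alpha/(3\tau)$, and rescale the notions of far, near and hit accordingly. This preserves $\kappa$ and gives $\|X^*\|=R$. The interval in Lemma 5 becomes $(2^{b-1}\alpha,2^b\alpha]$, on which the bit-length is $b$.

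Fix the server's random choices. Run it against a reference client that answers far queries as $f_0$ does and answers every near query with $b$. The resulting $K$ queries and the output do not depend on $v$. By Lemma 6, with probability at least $1-(K+1)N^{-k}$, none of these points hits $v$. On that event, Lemmas 4 and 5 show that the true client gives the same answers. The server then produces the same output, whose error exceeds $R/5$ by Lemma 6. Averaging over the server's random choices proves Theorem 1. ∎
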